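\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\Edep}{\mathcal{E}^{\mathrm{depth}}_N}
\newcommand{\Epr}{\mathcal{E}^{\mathrm{prune}}_N}
\allowdisplaybreaks

\title{\bf Covariance-Driven Regression Trees under Sufficient Impurity Decrease: The Cost of Balanced Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
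Covariance-driven regression trees (CovRT) discourage unbalanced splits and satisfy the same oracle inequality as CART for additive models. CART has a second guarantee: it converges at a polynomial rate if every cell has a split that removes a fraction $\lambda$ of the variance of the regression function. We ask whether CovRT shares this guarantee, and show that it does not. For every $\lambda\in(0,1)$, its worst-case $L_2$ error from $N$ observations is
\[
(\log N)^{-\kappa(\lambda)+o(1)},\qquad \kappa(\lambda)=1+\frac{\log\{1/(1-\lambda)\}}{2\log\varphi},
\]
where $\varphi$ is the golden ratio. A tree of prespecified depth attains this rate, and no pruning improves it, even without noise. For weakly dependent covariates the worst-case error is $\exp\{-\Theta((\log N)^{1/3})\}$. We also give an $L_1$ condition under which CovRT does converge at a polynomial rate.
\end{abstract}

\section{Introduction}

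CART \citep{breiman1984} splits each node so as to reduce the squared error as much as possible. \citet{zhang2026} proposed instead to maximize the squared covariance between the response and the indicator of the split. Their method, CovRT, amounts to multiplying the CART gain by the proportions of the two daughter nodes, and so favors balanced splits. They proved that it satisfies the oracle inequality of \citet{klusowski2024}, which gives both methods an error of order at most $1/\log N$ for additive models of bounded variation. At this level of precision, the preference for balance costs nothing.

Much faster rates are known for CART under the sufficient impurity decrease (SID) condition of \citet{chi2022}, which requires every cell to have a split that removes a fixed fraction of the variance of the regression function. \citet{syrgkanis2020} used a related condition for binary covariates. \citet{mazumder2023} sharpened the resulting polynomial rate, and \citet{xu2026} obtained spatially adaptive pointwise rates under further assumptions. All of these results concern the CART criterion. The split promised by SID may be very unbalanced, and CovRT is designed to pass over such splits. Does it nevertheless converge quickly under SID, and if not, at what rate? To our knowledge this question has not been studied.

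We determine the worst-case rate. It is a power of $\log N$, and we find the exponent for every value of the SID constant. CovRT can thus need exponentially more observations than CART, even within the additive class considered by \citet{zhang2026}. Under a weak dependence condition, which covers all covariate densities bounded above and below, we find a second sharp rate that lies between the powers of $\log N$ and the powers of $N$. The main step is an interpolation inequality that relates the largest covariance in a cell to the $L_1$ and $L_2$ deviations of the regression function.

Three ingredients have antecedents in learning theory. Our potential function extends the square-root potential of \citet{kearns1999} from binary to real responses; see \citet{blanc2022} for an analysis of classification trees through covariances. Our hardest example is an alternating decision list, a familiar source of exponentially large threshold weights \citep{myhill1961,beigel1994}. Weakly informative covariates have also been used before to distract a greedy tree, for example by \citet{blanc2023}.

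\section{Framework and Notation}

The training data $\mathcal D$ consist of $N\ge2$ independent copies of $(\bx,y)\in\mathbb R^p\times[-1,1]$. The regression function is $g^*(\bx)=\E(y\mid\bx)$, and the $L_2$ error of a function $g$ is $\|g-g^*\|^2=\E_{\bx}\{g(\bx)-g^*(\bx)\}^2$. The covariates may be discrete, continuous or dependent. We write $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$. Positive constants $c$ and $C$ may change from line to line and never depend on $N$ or $p$.

A \emph{half-space} is a set $\{x_j\le s\}$ or $\{x_j>s\}$. A \emph{cell} is a finite intersection of half-spaces that has positive probability. A split $(j,s)$ divides a cell $\rt$ into daughters $\rt_L$ and $\rt_R$, with conditional probabilities $P_L$ and $P_R$. The population criteria of CART and CovRT are
\[
\begin{aligned}
\mathcal{IG}(j,s,\rt)&:=P_LP_R\{\E(y\mid\rt_L)-\E(y\mid\rt_R)\}^2,\\
\CS(j,s,\rt)&:=\Cov^2\{I(x_j\le s),y\mid\rt\}=P_LP_R\,\mathcal{IG}(j,s,\rt).
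\end{aligned}
\]
We summarize a cell by a variance, a mean absolute deviation and a largest covariance:
\[
\cV(\rt):=\operatorname{Var}(g^*\mid\rt),\quad
\cM(\rt):=\E\{|g^*-\E(g^*\mid\rt)|\mid\rt\},\quad
\cC(\rt):=\sup_{j,s}\CS(j,s,\rt)^{1/2}.
\]

For $\lambda\in(0,1)$, the distribution satisfies $\mathrm{SID}(\lambda)$ if every cell has a split with $\mathcal{IG}(j,s,\rt)\ge\lambda\cV(\rt)$. Since $|g^*|\le1$, we always have $\cM(\rt)\le1$, $\cV(\rt)\le2\cM(\rt)$ and $\mathcal{IG}\le2\CS^{1/2}$. In particular, $\mathrm{SID}(\lambda)$ implies
\begin{equation}\label{eq:crude}
\cC(\rt)\ge\lambda\cV(\rt)/2 .
\end{equation}

For $\Lambda\ge1$, the covariates satisfy the weak dependence condition $\mathrm{WD}(\Lambda)$ if
\[
\Pp(H\cap H'\mid\rt)\le\Lambda\,\Pp(H\mid\rt)\,\Pp(H'\mid\rt)
\]
for every cell $\rt$ and all half-spaces $H,H'$ on different coordinates. A product measure $\pi$ satisfies $\pi(H\cap H'\cap\rt)\pi(\rt)=\pi(H\cap\rt)\pi(H'\cap\rt)$. Hence any density with values in $[\theta_1,\theta_2]\subset(0,\infty)$ with respect to a product measure satisfies $\mathrm{WD}(\theta_2^2/\theta_1^2)$.

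\section{Regression Tree Construction}

\subsection{CovRT and CART}

We use Algorithm 1 of \citet{zhang2026} with minimum node size one. At each node, CovRT maximizes
\[
\widehat{\CS}(j,s,\rt)=\widehat P_L^2\widehat P_R^2(\bar y_{\rt_L}-\bar y_{\rt_R})^2
\]
over the splits that leave observations on both sides. CART maximizes $\widehat P_L\widehat P_R(\bar y_{\rt_L}-\bar y_{\rt_R})^2$. Ties are broken by any fixed rule. The trees of depth $K$ are denoted by $\widehat T_K^{\rm Cov}$ and $\widehat T_K^{\rm CART}$, and $\hat g(T)$ predicts with the sample mean in each leaf of $T$.

We write $T\preceq\widehat T_{\max}^{\rm Cov}$ if $T$ is obtained from the fully grown CovRT by collapsing internal nodes. Depth limits, stopping at small nodes and cost-complexity pruning all produce trees of this kind.

\subsection{Covariance under Sufficient Impurity Decrease}

The absolute covariance of a split is half the mean absolute change that it makes to the conditional mean. It is therefore natural to compare $\cC(\rt)$ with $\cM(\rt)$, just as SID compares the impurity gain with $\cV(\rt)$. The first theorem describes what SID implies about this comparison.

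\begin{theorem}[Covariance inequality]\label{thm:cov}
Suppose that $\mathrm{SID}(\lambda)$ holds, and let $\rt$ be a cell with $\cV(\rt)>0$.
\begin{itemize}
\item[(a)] If $0<\nu<\log\{1/(1-\lambda)\}/\log\varphi$, then, with $C=C(\lambda,\nu)$,
\[
\cM(\rt)^{2+\nu}\le C\,\cC(\rt)^{\nu}\,\cV(\rt).
\]
\item[(b)] If $\mathrm{WD}(\Lambda)$ also holds, then, with $C=C(\lambda,\Lambda)$,
\[
\cM(\rt)\le C\,\cC(\rt)\log\{4\cV(\rt)/\cM(\rt)^2\}.
\]
\end{itemize}
\end{theorem}

The golden ratio arises as follows. Repeated use of SID peels small sets off the cell, and each removal multiplies the remaining variance by about $1-\lambda$. If no half-space has a large covariance, the signal in each new set must be cancelled by signal of the opposite sign in the sets already removed. The positive and negative signal removed can then grow no faster than the Fibonacci numbers. Under weak dependence, small half-spaces on different coordinates overlap too little for such cancellation, and the growth is only linear.

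In some models the ratio $\cC(\rt)/\cM(\rt)$ is bounded below by a constant.

\begin{example}[Sparse linear model]\label{ex:lin}
Let $g^*(\bx)=\sum_{j\le k}\beta_jx_j$ with $\bx$ uniform on $(0,1]^p$. In a cell with side lengths $\ell_j$, the midpoint split on $x_j$ has absolute covariance $|\beta_j|\ell_j/8$, while $\cM(\rt)^2\le\cV(\rt)=\sum_j\beta_j^2\ell_j^2/12$. Hence $\cC(\rt)\ge\cM(\rt)/(3\sqrt k)$.
\end{example}

\begin{example}[Indicator of a rectangle]\label{ex:box}
Let $g^*$ be the indicator of an intersection of half-spaces $H_1,\dots,H_k$, with any covariate distribution, and put $q=\E(g^*\mid\rt)$. Some $H_i$ has $\Pp(H_i^c\mid\rt)\ge(1-q)/k$, and its indicator has covariance $q\,\Pp(H_i^c\mid\rt)$ with $g^*$. Since $\cM(\rt)=2q(1-q)$, we get $\cC(\rt)\ge\cM(\rt)/(2k)$. Here SID can fail for every $\lambda$. For $g^*=I(x_1>1/2,x_2>1/2)$ on the uniform square, the cell $(0,1/2+u]^2$ has variance of order $u^2$ and largest gain of order $u^3$.
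\end{example}

\section{Statistical Properties of CovRT}

\subsection{Risk Bound}

We first show that a split with large covariance contracts a potential within the node, and then derive a finite-sample bound. Writing $u_\pm=\max(\pm u,0)$, define
\[
\Phi(\rt):=\min_{\theta\in[-1,1]}\Big[\sqrt{\E\{(g^*-\theta)_+\mid\rt\}}+\sqrt{\E\{(g^*-\theta)_-\mid\rt\}}\Big].
\]

\begin{lemma}[Contraction within node]\label{lem:pot}
Every cell satisfies $\cM(\rt)/2\le\Phi(\rt)^2\le2\cM(\rt)$. If $\cM(\rt)>0$, every split into two cells satisfies
\[
P_L\Phi(\rt_L)+P_R\Phi(\rt_R)\le\Big\{1-\frac{\CS(j,s,\rt)}{16\cM(\rt)^2}\Big\}\Phi(\rt).
\]
\end{lemma}

Put $r_{N,K}:=2^K\{K\log(Np)/N\}^{1/2}$.

\begin{theorem}[Risk bound]\label{thm:risk}
Let $\gamma,\epsilon\in(0,1]$, and suppose that $\cC(\rt)\ge\gamma\cM(\rt)$ in every cell with $\cV(\rt)>\epsilon$. Then, for every $K\ge1$ and a universal constant $C$,
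\[
\E_{\mathcal D}\|\hat g(\widehat T_K^{\rm Cov})-g^*\|^2\le\epsilon+4e^{-\gamma^2K/64}+\frac{C\,r_{N,K}}{\gamma\epsilon}.
\]
\end{theorem}

From now on let $\log p\le N^{1/4}$ and $K_N=\lfloor(\log_2N)/4\rfloor$, so that $r_{N,K_N}=O(N^{-1/9})$. If $\cC(\rt)\ge\gamma\cM(\rt)$ in all cells for a constant $\gamma$, as in Examples~\ref{ex:lin} and~\ref{ex:box}, taking $\epsilon=N^{-1/18}$ gives CovRT a polynomial rate. The corresponding statement for CART is that $\mathrm{SID}(\lambda)$ implies
\begin{equation}\label{eq:cart}
\E_{\mathcal D}\|\hat g(\widehat T_K^{\rm CART})-g^*\|^2\le(1-\lambda)^K+C\,r_{N,K},
\end{equation}
which is $O(N^{-c})$ at depth $K_N$. This follows from the argument of \citet{chi2022} and \citet{mazumder2023}. Because their theorems assume a covariate density, Appendix~\ref{app:unif} gives the short proof for arbitrary covariates.

\subsection{Sharp Rates under Sufficient Impurity Decrease}

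We consider CovRT at the prespecified depth $K_N$ and under the best pruning, chosen with knowledge of $g^*$:
\[
\Edep:=\E_{\mathcal D}\|\hat g(\widehat T_{K_N}^{\rm Cov})-g^*\|^2,\qquad
\Epr:=\E_{\mathcal D}\min_{T\preceq\widehat T_{\max}^{\rm Cov}}\|\hat g(T)-g^*\|^2 .
\]
Clearly $\Epr\le\Edep$. Let $\mathcal S_N(\lambda)$ be the class of distributions with $|y|\le1$ and $\log p\le N^{1/4}$ that satisfy $\mathrm{SID}(\lambda)$.

\begin{theorem}[Exact exponent]\label{thm:main}
Fix $\lambda\in(0,1)$ and let $\kappa(\lambda)=1+\log\{1/(1-\lambda)\}/(2\log\varphi)$. As $N\to\infty$,
\[
(\log N)^{-\kappa(\lambda)-o(1)}\le\sup_{\mathcal S_N(\lambda)}\Epr\le\sup_{\mathcal S_N(\lambda)}\Edep\le(\log N)^{-\kappa(\lambda)+o(1)}.
\]
Moreover, $\mathcal S_N(\lambda)$ contains linear models $g^*(\bx)=\alpha+\sum_j\beta_jx_j$ on $\{0,1\}^p$, with $\sum_j|\beta_j|\le1$, for which $\Epr\ge(\log N)^{-\kappa(\lambda)-1/2-o(1)}$.
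\end{theorem}

For example, $\kappa(3/4)\approx2.44$. However close $\lambda$ is to one, the rate remains a power of $\log N$, while CART has error $O(N^{-c})$ uniformly over the same class. The linear models in the theorem have total variation norm at most one. Thus the oracle inequality shared by the two methods is compatible with an exponential gap between the sample sizes they require.

Let $\mathcal S_N(\lambda,\Lambda)$ consist of the members of $\mathcal S_N(\lambda)$ that satisfy $\mathrm{WD}(\Lambda)$.

\begin{theorem}[Weakly dependent covariates]\label{thm:weak}
Fix $\lambda\in(0,1)$ and $\Lambda>1$. There are constants $c,C>0$ such that, for all large $N$,
\[
e^{-C(\log N)^{1/3}}\le\sup_{\mathcal S_N(\lambda,\Lambda)}\Epr\le\sup_{\mathcal S_N(\lambda,\Lambda)}\Edep\le e^{-c(\log N)^{1/3}}.
\]
Moreover, for each $\zeta\in(0,1)$ and all large $N$, the class $\mathcal S_N(\lambda)$ contains a linear model whose binary covariates have density in $[1-\zeta,1+\zeta]$ with respect to a product distribution, and for which $\Epr\ge\exp\{-C(\lambda,\zeta)\sqrt{\log N}\}$.
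\end{theorem}

All our lower bounds use $y=g^*(\bx)$ and at most $2\log_2N$ binary covariates. Part of the signal lies on a rare event that one split would isolate. A collection of balanced and weakly informative \emph{decoy} covariates have larger covariances, and CovRT splits on them until its nodes typically contain no observation from that event.

\section{Discussion}

The balance factor in CovRT preserves the additive oracle inequality but loses the polynomial rate under SID. Theorems~\ref{thm:main} and~\ref{thm:weak} measure this loss, and Theorem~\ref{thm:risk} supplies a condition that restores a polynomial rate. These are worst-case results, with least favorable distributions that depend on $N$. They do not contradict the empirical gains reported by \citet{zhang2026}. They suggest caution when large effects are confined to rare subgroups.

Two questions remain open. For additive models of bounded variation satisfying SID, our upper and lower exponents differ by $1/2$. For a Lebesgue density bounded above and below, Theorem~\ref{thm:weak} gives a rate faster than every power of $\log N$, but our lower bounds use discrete covariates, and we do not know whether the rate is polynomial.

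\appendix
\section*{\LARGE Appendix}

\section{Additional theoretical results}

\subsection{Uniform approximation and the bound for CART}\label{app:unif}

Let $\delta$ be the supremum of the absolute differences between the empirical and population means of $I(\bx\in A)$ and of $yI(\bx\in A)$, over intersections $A$ of at most $K$ half-spaces.

\begin{proposition}\label{prop:unif}
We have $2^K\E\delta\le Cr_{N,K}$. At a node $\rt$ of depth less than $K$, the empirical and population covariances of every split differ by at most $6\delta/\Pp(\rt)$. If $T$ has depth at most $K$ and every leaf contains an observation, then
\[
\|\hat g(T)-g^*\|^2\le\sum_{\text{leaves }\rt}\Pp(\rt)\cV(\rt)+2^{K+2}\delta .
\]
\end{proposition}

\begin{proof}
The sets $A$ have at most $\{2p(N+1)\}^K$ traces on the sample. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give the first claim.

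If $|\hat a|\le\hat b$, $|\hat a-a|\le\delta$ and $|\hat b-b|\le\delta$, then $|\hat a/\hat b-a/b|\le2\delta/b$. Apply this to the three conditional means in $\E\{yI(x_j\le s)\mid\rt\}-\E(y\mid\rt)\Pp(x_j\le s\mid\rt)$ to get the second claim. It also gives $|\bar y_\rt-\E(y\mid\rt)|\le\min\{2,2\delta/\Pp(\rt)\}$. Estimating the mean therefore adds at most $4\delta$ to the error in each leaf.
\end{proof}

To prove \eqref{eq:cart}, note that $\Pp(\rt)\mathcal{IG}(j,s,\rt)$ is a signed sum of three terms $a^2/b$, with $a=\E\{yI(\bx\in A)\}$ and $b=\Pp(A)$. On the cone $|a|\le b$, changing both arguments by at most $\delta$ changes $a^2/b$ by at most $3\delta$. The step taken by CART at $\rt$ thus has weighted population gain at least $\lambda\Pp(\rt)\cV(\rt)-18\delta$. Iterating gives $\sum_{\text{leaves}}\Pp(\rt)\cV(\rt)\le(1-\lambda)^K+18\cdot2^K\delta$, and Proposition~\ref{prop:unif} completes the proof.

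\subsection{Decoy covariates}

All the lower bounds use the following model. Put $B=(\log\log N)^2$. Let $Q$ and $Q'$ be distributions of a binary vector $\bv$. Let $g(\bv)\in[-2,2]$, and let $E$ be a set such that
\[
g\ge1\text{ on }E,\qquad g\le1/2\text{ off }E,\qquad Q(E)=\rho,\qquad Q'(E)=0 .
\]
Write $\Delta=|\E_Qg-\E_{Q'}g|$. Choose $w\in(0,1)$ with $1/N\le w\rho\le1/20$, and define the integer $L\le\log_2N$ by $10Nw\rho\le2^L<20Nw\rho$. Let $U$ be uniform on $\{-1,1\}^L$, and let $h$ be a probability density with respect to $U$. The model is
\begin{equation}\label{eq:model}
\bx=(\bv,\bz)\sim w\,Q\otimes U+(1-w)\,Q'\otimes(hU),\qquad y=g(\bv).
\end{equation}
We require $p\le2\log_2N$. Recoding the decoys $z_j$ as zero or one, or dividing $y$ by a constant, affects neither the tree nor SID. The bound $|g|\le2$ is therefore enough.

A \emph{decoy cell} $\rt$ fixes the $z_j$ with $j$ in some set $J$, and nothing else. Put
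\[
h_\rt=\E_U(h\mid\rt),\qquad Z_\rt=w+(1-w)h_\rt,\qquad w_\rt=w/Z_\rt .
\]
Then $\Pp(\rt)w_\rt=w2^{-|J|}$, and given $\rt$ the vector $\bv$ has law $w_\rt Q+(1-w_\rt)Q'$. In a general cell, its law is such a mixture conditioned on a subcube. Since $\bv$ and $\bz$ are independent within each component of \eqref{eq:model}, for $j\notin J$,
\begin{equation}\label{eq:decoycov}
|\Cov\{I(z_j=1),g\mid\rt\}|=\frac{(1-w)|\E_U(z_jh\mid\rt)|}{2Z_\rt}\,w_\rt\Delta .
\end{equation}
Call a decoy cell with $|J|<L$ \emph{misleading} if, with $\tau=B\rho w_\rt$,
\[
\E(g^2\mid\rt)\le\tau,\qquad\max_i|\Cov(v_i,g\mid\rt)|\le\tau,\qquad\min_{j\notin J}|\Cov\{I(z_j=1),g\mid\rt\}|\ge4\tau,
\]
where the maximum is over all coordinates of $\bv$.

\begin{proposition}\label{prop:decoy}
Suppose that, whenever the coordinates of $\bz\sim U$ are revealed one at a time in an order that may depend on the values already seen, the probability is at least $3/4$ that all the resulting decoy cells with $|J|<L$ are misleading. Then $\Epr\ge w\rho/8$ for large $N$.
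\end{proposition}

\begin{proof}
Fix a misleading cell $\rt$ with $r=L-|J|\ge1$ free decoys, and put $f=g-\E(g\mid\rt)$. By Cauchy--Schwarz, $4\tau\le\sqrt\tau/2$, so $\tau\le1/64$. Let $\chi$ range over the constant one, the coordinates of $\bv$ and the indicators $I(z_j=1)$. Call $\rt$ \emph{accurate} if it contains an observation and each sample mean $\overline{\chi f}$ in $\rt$ differs from $\E(\chi f\mid\rt)$ by less than $\tau/2$.

Each $\chi f$ is bounded by $4$ and has conditional variance at most $\tau$. Given that $\rt$ contains $n$ observations, Bernstein's inequality bounds the probability of inaccuracy by $2(p+1)e^{-n\tau/20}$. Now $n$ is binomial and $N\Pp(\rt)\tau\ge B2^r/20$. The unconditional probability is therefore at most
\[
2(p+1)e^{-N\Pp(\rt)\tau/40}\le2(p+1)e^{-B2^r/800}.
\]
A given $\bz$ belongs to at most $p^r$ decoy cells with $r$ free decoys. As $B/\log p\to\infty$, summing over $r\ge1$ shows that all misleading cells containing $\bz$ are accurate with probability $1-o(1)$, uniformly in $\bz$.

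In an accurate misleading cell, each empirical covariance $\overline{\chi f}-\bar\chi\bar f$ has error less than $\tau$. Its absolute value is below $2\tau$ for the coordinates of $\bv$ and above $3\tau$ for the free decoys. CovRT therefore splits on a decoy. In addition, $\bar y_\rt\le\sqrt\tau+\tau/2\le1/2$.

Draw an independent test point conditional on $\bv\in E$. Its decoy vector has law $U$. Follow its path in $\widehat T_{\max}^{\rm Cov}$ for as long as the splits are on decoys. Given $\mathcal D$, this is an adaptive order of revealing coordinates. So with probability at least $3/4$, every decoy cell on the path with $|J|<L$ is misleading. Also, with probability at least $1-Nw\rho2^{-L}\ge9/10$, no training point has both $\bv\in E$ and the same decoy vector as the test point.

For large $N$, these two events and the accuracy event hold together with probability at least $1/2$. When they do, the path passes through accurate misleading cells until all decoys are fixed, and its remaining nodes contain no observation from $E$. Every node on the path then has sample mean at most $1/2$. Thus every pruning has squared error at least $1/4$ at the test point. Since $\Pp(\bv\in E)=w\rho$, the claim follows.
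\end{proof}

\begin{proposition}\label{prop:sine}
Let $0<\eta\le1/10$, $w=1-\eta$, $a=1/(2\sqrt{\log_2N})$ and $h(\bz)=1+\sin(a\sum_jz_j)$. In every decoy cell, the law of $\bv$ is $Q_\omega:=(1-\omega)Q+\omega Q'$ for some $\omega\in[0,2\eta]$. Suppose that $\eta a\Delta\ge28B\rho$, and that $\E g^2$ and all $|\Cov(v_i,g)|$ are at most $B\rho/2$ under every such $Q_\omega$. Then $\Epr\ge\rho/10$ for large $N$.
\end{proposition}

\begin{proof}
Since $0\le h\le2$, we have $Z_\rt\le1+\eta$ and $1-w_\rt\le2\eta$. This gives the first claim and the first two conditions for a misleading cell. Let $S$ be the sum of the fixed decoys and $r$ the number of free ones. If $|aS|\le1$, then for a free decoy,
\[
\E_U(z_jh\mid\rt)=\sin(a)\cos^{r-1}(a)\cos(aS)\ge a/3,
\]
because $a^2L\le1/4$. Hence \eqref{eq:decoycov} is at least $\eta aw_\rt\Delta/7\ge4\tau$. In any adaptive order, the revealed values are independent fair signs. By Kolmogorov's inequality, $|aS|\le1$ throughout with probability at least $1-a^2L\ge3/4$. Now apply Proposition~\ref{prop:decoy}.
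\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem 1}

\begin{proof}
All integrals are with respect to $\mu=\Pp(\cdot\mid\rt)$, and we omit the argument of $\cC,\cM,\cV$. Put $f=g^*-\E(g^*\mid\rt)$, so that $|\int_Hf|\le\cC$ for every half-space $H$. Define $\lambda'<\lambda$ by $1-\lambda'=\varphi^{-\nu}$ for part (a), and by $\lambda'=\lambda/2$ for part (b). Choose $0<\eta\le\sqrt{\lambda'}/4$ with $\eta^2/(1-\eta)^2\le\lambda-\lambda'$.

\emph{Peeling the cell.} Set $\rt_0=\rt$. Given $\rt_{i-1}$, take a split supplied by SID. Let $B_i=\rt_{i-1}\cap H_i$ be the daughter of smaller probability, where $H_i$ is a half-space, and let $\rt_i=\rt_{i-1}\setminus H_i$. Put
\[
w_i=\int_{\rt_i}f^2,\qquad e_i=\int_{\rt\setminus\rt_i}|f|,\qquad m_i=\Big|\int_{B_i}f\Big| .
\]
We continue while $e_i<\eta\cM$. For such an index, $|\int_{\rt_i}f|\le\eta\cM$, and Cauchy--Schwarz gives $\mu(\rt_i)w_i\ge(1-\eta)^2\cM^2$. Thus
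\begin{equation}\label{eq:before}
w_i\ge\cM^2/4,\qquad \frac{(\int_{\rt_i}f)^2}{\mu(\rt_i)}\le(\lambda-\lambda')w_i .
\end{equation}
In particular $f$ is not constant on $\rt_i$, so the next split has two daughters of positive probability.

The residual sum of squares after the $i$th split is at most $(1-\lambda)w_{i-1}$. Equivalently,
\begin{equation}\label{eq:sid}
\frac{m_i^2}{\mu(B_i)}+\frac{(\int_{\rt_i}f)^2}{\mu(\rt_i)}\ge\lambda w_{i-1}.
\end{equation}
If $e_i<\eta\cM$, then \eqref{eq:before} and \eqref{eq:sid} give
\begin{equation}\label{eq:mass}
m_i^2\ge\lambda'\mu(B_i)w_{i-1}.
\end{equation}
Write $\int_{B_i}f^2=u_i\lambda'w_{i-1}$. By \eqref{eq:mass}, Cauchy--Schwarz and Bernoulli's inequality,
\begin{equation}\label{eq:u}
1\le u_i\le1/\lambda',\qquad\int_{B_i}|f|\le\sqrt{u_i}\,m_i,\qquad w_i\le(1-\lambda')^{u_i}w_{i-1}.
\end{equation}
By \eqref{eq:before}, there is therefore a last index $n\ge0$ with $e_n<\eta\cM$. With $u=u_1+\dots+u_n\ge n$,
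\begin{equation}\label{eq:decay}
\cM^2\le4(1-\lambda')^{u}\,\cV .
\end{equation}

At step $n+1$, the integral of $f$ over either daughter has absolute value at most $\cC+e_n$. Since $B_{n+1}$ is the smaller daughter, \eqref{eq:sid} gives $\lambda\mu(B_{n+1})w_n\le2(\cC+e_n)^2$. Hence $\int_{B_{n+1}}|f|\le\sqrt{2/\lambda}\,(\cC+e_n)$. As $e_{n+1}\ge\eta\cM$, we conclude that
\begin{equation}\label{eq:last}
\cM\le C(\cC+e_n).
\end{equation}

\emph{Part (a).} Put $X_i=\cC+\int_{\rt\setminus\rt_i}f_+$ and $Y_i=\cC+\int_{\rt\setminus\rt_i}f_-$. Let $1\le i\le n$, and suppose first that $\int_{B_i}f\ge0$. Then
\[
m_i=\int_{H_i}f-\int_{H_i\setminus\rt_{i-1}}f\le Y_{i-1}.
\]
With $b_i=(1+\sqrt{u_i})/2$, \eqref{eq:u} gives $\int_{B_i}f_+\le b_im_i$ and $\int_{B_i}f_-\le(b_i-1)m_i$. Therefore
\[
X_i\le b_i(X_{i-1}+Y_{i-1}),\qquad Y_i\le b_iY_{i-1}.
\]
If $\int_{B_i}f<0$, the roles of $X$ and $Y$ are exchanged.

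The function $F(X,Y)=\max(\varphi X+Y,\,X+\varphi Y)$ is symmetric, increasing and homogeneous. For $X,Y\ge0$ it satisfies $F(X+Y,Y)=\varphi(X+\varphi Y)\le\varphi F(X,Y)$. Also $b_i\le1+(u_i-1)/4\le\varphi^{u_i-1}$, since $\log\varphi>1/4$. It follows that $F(X_i,Y_i)\le\varphi^{u_i}F(X_{i-1},Y_{i-1})$, and hence
\[
\cC+e_n\le F(X_n,Y_n)\le\varphi^{u+2}\cC .
\]
By \eqref{eq:last}, $\cM^\nu\le C\varphi^{\nu u}\cC^\nu$. Multiplying by \eqref{eq:decay} and using $1-\lambda'=\varphi^{-\nu}$ proves (a).

\emph{Part (b).} For $1\le i\le n$, put $\alpha_i=(1-\lambda')^{(n-i)/2}$. By \eqref{eq:before} and \eqref{eq:u}, $\sqrt{w_i}\ge\cM/(2\alpha_i)$. Hence \eqref{eq:mass} gives
\[
\mu(\rt\setminus\rt_i)^{1/2}\le\sum_{l\le i}\mu(B_l)^{1/2}\le\frac{e_i}{\sqrt{\lambda'w_i}}\le\frac{\alpha_i}2 .
\]
Thus $\mu(H_i)\le\alpha_i^2/4$ and $\mu(\rt_i)\ge3/4$. If $l<i$ and $H_l,H_i$ are on different coordinates, then $\mathrm{WD}(\Lambda)$ in the cell $\rt_{l-1}$ gives $\mu(B_l\cap H_i)\le\Lambda\alpha_i^2\mu(B_l)$. By Cauchy--Schwarz and \eqref{eq:mass},
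\[
\int_{B_l\cap H_i}|f|\le\sqrt{\Lambda/\lambda'}\,\alpha_im_l .
\]

Let $G_i$ be $H_i$ with all earlier $H_l$ on the same coordinate removed. This set restricts one coordinate to an interval, so $|\int_{G_i}f|\le2\cC$. Within $\rt$, it consists of $B_i$ and parts of those $B_l$, $l<i$, that were cut on other coordinates. The sums $S_i=m_1+\dots+m_i$ therefore satisfy
\[
S_i\le(1+\sqrt{\Lambda/\lambda'}\,\alpha_i)S_{i-1}+2\cC .
\]
Since $\sum_i\alpha_i\le C$, we get $S_n\le Cn\cC$. By \eqref{eq:u}, $e_n\le S_n/\sqrt{\lambda'}$, and by \eqref{eq:decay}, $n\le C\log(4\cV/\cM^2)$. As $\cV\ge\cM^2$, part (b) follows from \eqref{eq:last}.
\end{proof}

\subsection{Proof of Lemma 1}

\begin{proof}
Taking $\theta=\E(g^*\mid\rt)$ gives $\Phi(\rt)^2\le2\cM(\rt)$. From now on let $\theta$ attain the minimum. Then $\Phi(\rt)^2\ge\E(|g^*-\theta|\mid\rt)\ge\cM(\rt)/2$.

Choose a daughter with probabilities $P_L$ and $P_R$, and let $W_\pm$ be the conditional mean of $(g^*-\theta)_\pm$ in it. Put $m_\pm=\E W_\pm\le\Phi(\rt)^2$. For either sign, Cauchy--Schwarz gives
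\[
(\E|W-m|)^2\le\E(\sqrt W-\sqrt m)^2\,\E(\sqrt W+\sqrt m)^2\le8m^{3/2}(\sqrt m-\E\sqrt W).
\]
The variable $W_+-W_-$ is the daughter mean of $g^*$ minus $\theta$, so its mean absolute deviation is $2\CS(j,s,\rt)^{1/2}$. The two left-hand sides thus sum to at least $2\CS(j,s,\rt)$. Using the same $\theta$ in both daughters, we obtain
\[
\Phi(\rt)-P_L\Phi(\rt_L)-P_R\Phi(\rt_R)\ge\sum_\pm(\sqrt{m_\pm}-\E\sqrt{W_\pm})\ge\frac{\CS(j,s,\rt)}{4\Phi(\rt)^3}.
\]
The claim follows from $\Phi(\rt)^4\le4\cM(\rt)^2$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Fix the data, and let $\delta$ be as in Proposition~\ref{prop:unif}. Call a node \emph{active} if it and all its ancestors satisfy $\cV(\rt)>\epsilon$ and $\Pp(\rt)>48\delta/(\gamma\epsilon)$. At an active node,
\[
\cC(\rt)\ge\gamma\cM(\rt)\ge\gamma\epsilon/2>24\delta/\Pp(\rt).
\]
If its depth is less than $K$, Proposition~\ref{prop:unif} shows that the node is split, and that the chosen split has absolute population covariance at least $\cC(\rt)-12\delta/\Pp(\rt)\ge\gamma\cM(\rt)/2$.

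By Lemma~\ref{lem:pot}, the sum of $\Pp(\rt)\Phi(\rt)$ over active nodes of depth $K$ is at most $\sqrt2(1-\gamma^2/64)^K$. Since $\cV\le2\cM\le2\sqrt{\cM}\le2\sqrt2\,\Phi$, these nodes contribute at most $4e^{-\gamma^2K/64}$ to $\sum_{\text{leaves}}\Pp(\rt)\cV(\rt)$.

The first inactive nodes on the remaining paths are disjoint, and there are at most $2^K$ of them. Their total weighted variance is at most $\epsilon+48\cdot2^K\delta/(\gamma\epsilon)$, and further splitting cannot increase it. Apply Proposition~\ref{prop:unif} and take expectations.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
\emph{Upper bound.} Let $0<\kappa'<\kappa(\lambda)$, and choose $\nu$ as in Theorem~\ref{thm:cov}(a) with $1+\nu/2>\kappa'$. By that theorem and \eqref{eq:crude},
\[
(\cM/\cC)^{2+\nu}\le C\cV/\cC^2\le C/\cV .
\]
Theorem~\ref{thm:risk} thus applies with $\epsilon=K_N^{-\kappa'}$ and $\gamma=c\epsilon^{1/(2+\nu)}$. Here $\gamma^2K_N$ grows as a positive power of $K_N$, so $\Edep=O(K_N^{-\kappa'})$ uniformly over $\mathcal S_N(\lambda)$.

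\emph{Construction for the lower bound.} Fix $R>1/(1-\lambda)$ and a small $\eta\in(0,1/10]$, to be chosen in terms of $R$ and $\lambda$. We use Proposition~\ref{prop:sine}. Let $d$ be the least integer with $\eta a\varphi^{d-2}\ge28B$, so that $\varphi^d=(\log N)^{1/2+o(1)}$. For $0\le l\le d$, put
\[
\rho=\eta(R\varphi^2)^{-d},\qquad q_l=\rho(R\varphi^2)^l,\qquad g_l=(-R\varphi)^{-l}.
\]
Then
\[
q_lg_l=\rho(-\varphi)^l,\qquad q_lg_l^2=\rho R^{-l},\qquad\sum_{l\le i}q_l\le\varphi q_i\le\varphi\eta .
\]

Let $\bv=(v_0,\dots,v_d,v_0',\dots,v_d')$ and $I_i=\{i\}\cup\{0\le l<i:i-l\text{ odd}\}$. Define the point $\xi_l$ by $v_i=v_i'=I(l\in I_i)$ for all $i$. These points are distinct, and each has at least two nonzero coordinates. Let $Q$ put mass $q_l$ on $\xi_l$ and its remaining mass on the origin. Let $Q'$ put mass $\pi_i:=Q(v_i=1)\le\varphi q_i$ on each of the two unit vectors with index $i$, and its remaining mass on the origin. Every coordinate then has the same mean under $Q$ and $Q'$.

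Set $g(\xi_l)=g_l$, and set $g=g_\circ$ elsewhere, with the constant $g_\circ$ chosen to make $\E_Qg=0$. The sum $\sum_{l\le d}(-\varphi)^l$ has absolute value between $\varphi^{d-2}$ and $\varphi^d$, so
\begin{equation}\label{eq:g0}
\rho\varphi^{d-2}\le\Delta=|g_\circ|\le2\rho\varphi^d=2q_d|g_d|\le2\eta|g_d| .
\end{equation}
In particular $\eta a\Delta\ge28B\rho$. Under every $Q_\omega$ we have $\E g^2\le C\rho$. Moreover, for $v_i$ and likewise for $v_i'$,
\[
|\Cov(v_i,g)|=(1-\omega)\rho\,|\varphi^i-\varphi^{i-1}-\varphi^{i-3}-\cdots|\le\rho .
\]
Indeed, the identity $\varphi^k-\varphi^{k-1}=\varphi^{k-2}$ telescopes this finite sum to $1$ or $\varphi^{-1}$. Proposition~\ref{prop:sine}, with $E=\{\xi_0\}$, now gives
\begin{equation}\label{eq:lower}
\Epr\ge\rho/10=(\log N)^{-1-\log R/(2\log\varphi)+o(1)}.
\end{equation}

\emph{Verification of SID.} In any cell, the law of $\bv$ is some $Q_\omega$ conditioned on a subcube. Divide the masses of $Q_\omega$ by $1-\omega$. Then $\xi_l$ has mass $q_l$, a unit vector with index $k$ has mass at most $5\eta q_k$, and the origin has mass at least $1/2$.

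We may assume that $g$ is not constant in the cell. Let $i$ be the least index for which $\xi_i$ belongs to it. Divide all masses by $q_i$ and all values by $g_i$. Now $\xi_{i+j}$ has mass $(R\varphi^2)^j$ and value $(-R\varphi)^{-j}$. For a split, let $G$ and $W$ be the sums of squares between and within daughters. For daughters of masses $M_1$ and $M_2$, the quantity $G$ is the squared difference of their means divided by $1/M_1+1/M_2$. We will find a split with either $W=0$ or
\begin{equation}\label{eq:GW}
G\ge\max\{1/3,(R-1)W\}-O(\eta),
\end{equation}
where the implied constants depend only on $R$. This gives $G/(G+W)\ge1-1/R-O(\eta)\ge\lambda$ for small $\eta$.

Suppose first that the cell contains the origin, and split on $v_i$. One daughter consists of $\xi_i$ and at most one unit vector, whose mass is $O(\eta)$. The other has mass at least $1/(2\eta)$. Its mean is $O(\eta)$, by \eqref{eq:g0} and because the points $\xi_l$ carry a fraction $O(\eta)$ of its mass. Hence $G\ge1-O(\eta)$. Centering the second daughter at the value taken at the origin gives
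\[
W\le O(\eta)+(1+2\eta)^2\sum_{j\ge1}R^{-j}=\frac1{R-1}+O(\eta),
\]
which proves \eqref{eq:GW}.

Otherwise the cell forces a coordinate of $\bv$ to equal one. By symmetry, say that $v_k=1$. The cell contains only points $\xi_l$ with $l\in I_k$, and possibly the unit vector of $v_k$. If $i=k$, splitting on $v_k'$ gives $W=0$. If $i<k$, split on $v_i$, which isolates $\xi_i$. We again have $W=0$ unless the other daughter contains some $\xi_l$, so assume that it does.

Here $k-i$ is odd. The points $\xi_l$ in the other daughter are among $\xi_{i+2},\xi_{i+4},\dots,\xi_{k-1}$, which have positive values, and $\xi_k$, which has a negative value. By \eqref{eq:g0}, the unit vector contributes $O(\eta)$ to both the mean and the uncentered sum of squares of this daughter. Let $n\ge0$ be the largest integer for which $\xi_{i+2n}$ is in the cell.

If $n=0$, the other daughter consists of $\xi_k$ and perhaps the unit vector. Then $W=O(\eta)$ and $G\ge1/2-O(\eta)$. If $n\ge1$, centering at zero gives $W\le\sum_{j=1}^nR^{-2j}+R^{-2n-1}+O(\eta)$, that is,
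\begin{equation}\label{eq:W}
(R-1)W\le(1-R^{-2n})\frac1{R+1}+R^{-2n}\frac{R-1}R+O(\eta).
\end{equation}
For $n=1$, the right side is $(1-R^{-2})/R+O(\eta)$, while
\[
G\ge\frac{(1-\varphi^{-2}R^{-2})^2}{1+\varphi^{-4}R^{-2}}-O(\eta).
\]
The fraction is at least its value $1/3$ at $R=1$. It is also at least $1-(2\varphi^{-2}+\varphi^{-4})R^{-2}\ge1-R^{-2}$. Thus \eqref{eq:GW} holds.

For $n\ge2$, the other daughter has mass at least $\varphi^{4n}$ and mean at most $\varphi^{-4n}\sum_{j=1}^n\varphi^{2j}+O(\eta)\le\varphi^{-3}+O(\eta)$. Hence
\[
G\ge\frac{(1-\varphi^{-3})^2}{1+\varphi^{-8}}-O(\eta)\ge\frac12-O(\eta).
\]
The main term in \eqref{eq:W} is at most $1/2$. For $R\le2$ it is a convex combination of two numbers at most $1/2$, and for $R>2$ it is at most $1/3+1/16$. This proves \eqref{eq:GW} in all cases.

After halving $y$, the model belongs to $\mathcal S_N(\lambda)$. Since $R>1/(1-\lambda)$ was arbitrary, \eqref{eq:lower} gives the lower bound.

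\emph{Linear models.} Delete the coordinates $v_i'$, let $Q'$ be the point mass at the origin, and take $\rho=\eta(R\varphi^3)^{-d}$, keeping the other definitions. Then $q_d=\eta\varphi^{-d}$. The bounds \eqref{eq:g0} and the verification of SID remain valid, with the additional unit vectors absent. Each covariance under $Q_\omega$ acquires an extra term of absolute value at most $\pi_i|g_\circ|\le4\eta\rho$. Proposition~\ref{prop:sine} still applies and gives \eqref{eq:lower} with the exponent lowered by $1/2$.

On the support, $g=g_\circ+\sum_l\beta_lv_l$, where the coefficients solve the triangular system
\[
g_l-g_\circ=\beta_l+\beta_{l+1}+\beta_{l+3}+\beta_{l+5}+\cdots .
\]
Set $\beta_l=0$ and $g_l=g_\circ$ for $l>d$. Subtracting the equation for $l+2$ from that for $l$ gives $|\beta_l|\le|\beta_{l+1}|+|\beta_{l+2}|+2(R\varphi)^{-l}$. Since $(R\varphi)^{-1}+(R\varphi)^{-2}<1$, downward induction yields $|\beta_l|\le C(R\varphi)^{-l}$. Dividing $y$ by a constant that depends only on $R$ ensures $|y|\le1$ and $\sum_l|\beta_l|\le1$.
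\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
\emph{Upper bound.} Since $\cV\le2\cM$, Theorem~\ref{thm:cov}(b) gives $\cM\le C\,\cC\log(16/\cV)$. Apply Theorem~\ref{thm:risk} with $\epsilon=\exp(-K_N^{1/3})$ and $\gamma=cK_N^{-1/3}$.

\emph{A family of linear models.} Fix $R>1/(1-\lambda)$, put $b=B/4$, and let $d=d_N\to\infty$ be specified below. Define
\[
\rho=q_0=b^{-2}R^{-2d},\quad g_0=1,\qquad q_l=b^2\rho R^l,\quad g_l=R^{-l}/b\quad(1\le l\le d).
\]
Then $q_lg_l^2=\rho R^{-l}$, $q_lg_l\le b\rho$ and $\sum_lq_l=O(R^{-d})$. Let $g(\bv)=\sum_{l=0}^dg_lv_l$ and $E=\{v_0=1\}$, and let $Q'$ be the point mass at the origin. Under $Q$, the events $\{v_l=1\}$ have probabilities $q_l$ and are either disjoint or independent.

In both cases $\Delta=\rho(1+db)$ and $\E_Qg^2=O(\rho)$. The conditions on $g$ and $E$ in \eqref{eq:model} hold for large $N$. Since $g\ge0$, any mixture $sQ+(1-s)Q'$ satisfies, for large $N$,
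\begin{equation}\label{eq:lin}
\E g^2\le sB\rho/2,\qquad|\Cov(v_l,g)|\le s(q_lg_l+q_l\Delta)\le sB\rho/2 .
\end{equation}

\emph{Lower bound under weak dependence.} Take the events to be disjoint, and set
\[
d=\lceil(\log_2N)^{1/3}\rceil,\qquad a=64/d,\qquad h(\bz)=\prod_j(1+az_j),\qquad w=\tfrac15e^{-2a^2d^3}.
\]
Here $\E_U(z_jh\mid\rt)=ah_\rt$, so \eqref{eq:decoycov} equals $aw_\rt(1-w_\rt)\Delta/2$. This is at least $4B\rho w_\rt$ when $w_\rt\le1/2$. By \eqref{eq:lin}, every such decoy cell with $|J|<L$ is misleading.

When $\bz\sim U$ is revealed adaptively, $1/h_\rt$ is a nonnegative submartingale. Its final mean is $(1-a^2)^{-L}\le e^{2a^2d^3}$. By Doob's inequality, it ever exceeds $(1-w)/w$ with probability at most $1/4$. Otherwise $w_\rt\le1/2$ throughout. Proposition~\ref{prop:decoy} therefore gives $\Epr\ge w\rho/8\ge e^{-Cd}$.

To check SID, note that $\bv$ is constant in a cell that forces some $v_l=1$. In any other cell, the origin has conditional probability $1-o(1)$, and the events $\{v_l=1\}$ that remain possible have probabilities $sq_l$ for a common factor $s$. If there are any, split on the one with least index $i$. The gain is $\{1-o(1)\}s\rho R^{-i}$, and the residual variance is at most $s\rho R^{-i}/(R-1)$. Hence $\mathrm{SID}(\lambda)$ holds for large $N$.

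To check weak dependence, fix a cell. A free decoy takes either value with probability in $[(1-a)/2,(1+a)/2]$, given all other covariates. Each event $\{v_l=0\}$ has conditional probability zero or $1-o(1)$. The events $\{v_l=1\}$ are disjoint. These three observations cover all pairs of half-spaces and give $\mathrm{WD}(1+o(1))$, hence $\mathrm{WD}(\Lambda)$ for large $N$.

\emph{Nearly independent covariates.} Now take the events to be independent under $Q$. Use $w$, $a$ and $h$ from Proposition~\ref{prop:sine}, with a small fixed $\eta\le\zeta/3$ and $d=\lceil112/(\eta a)\rceil$. Then $\eta a\Delta\ge28B\rho$. Together with \eqref{eq:lin}, this gives $\Epr\ge\rho/10\ge\exp(-C\sqrt{\log N})$.

Since $Q$ gives the origin mass at least $1/2$, the density of \eqref{eq:model} with respect to $Q\otimes U$ lies in $[1-\eta,1+3\eta]$. Under $Q\otimes U$, the term $g_lv_l$ has variance $\rho R^{-l}(1-q_l)$. In any cell where $g$ is not constant, splitting on the first free $v_l$ thus leaves at most a fraction $1/R$ of the variance. Sums of squares are minima over constants of integrals of nonnegative functions. Under \eqref{eq:model}, the fraction left is therefore at most $(1+3\eta)/\{(1-\eta)R\}$, which is below $1-\lambda$ for small $\eta$. Halving $y$ in both constructions completes the proof.
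\end{proof}

\end{document}
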